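# Banzhaf versus Shapley: A Sharp π/2 Law for the Robustness of Whole Rankings

Claude

*Autonomous unpublished manuscript*

## Abstract

Data values are computed from noisy performance scores and are mostly used through the ranking they induce. Wang and Jia showed that the Banzhaf value tolerates exponentially more Euclidean noise than the Shapley value before a single pair of points is reversed. We ask how much error *per score* each value tolerates before the ranking *as a whole* fails, for any monotone notion of failure, such as a low Spearman index or a corrupted top-$k$ set. For every dataset size and every such failure, we prove that the Banzhaf margin is at least the Shapley margin and at most $\pi/2$ times it. Both constants are best possible. The comparison extends, again with sharp constants, to the Beta Shapley values used in practice. The Banzhaf value is not the most robust semivalue in this sense: it can be beaten by a factor approaching $9/8$, though never by more than $4/3$. As a by-product, we determine the best constant in Pisier's $L^1$ inequality for real functions on the hypercube.

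## 1 Introduction

Data valuation scores each training point by its effect on model performance (Ghorbani and Zou, 2019). Performance is measured with error, so the choice of a data value notion is partly a question of robustness. Wang and Jia (2023) formalized this through the *safety margin*, the Euclidean size of the smallest perturbation of the scores that reverses a distinguishable pair of points. The Banzhaf value maximizes this margin, and it exceeds the Shapley value by a factor exponential in the number of points.

One reversed pair rarely matters in an application. Indeed, the experiments of Wang and Jia report Spearman indices and top-$k$ overlaps. Moreover, a practitioner usually knows the accuracy of each score, and not the Euclidean norm of $2^n$ errors. This suggests a question that, to our knowledge, has not been asked: *if every score is wrong by at most $\delta$, what can happen to the whole ranking, and how does that depend on the semivalue?* Our contributions are as follows.

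**A safety margin for whole rankings.** We define a margin for every monotone ranking failure. All these margins are governed by one convex set attached to the semivalue, which we call its *noise body*.

**A robustness order valid for every failure.** The noise bodies of the Banzhaf value, the Shapley value, Beta$(3,1)$, Beta$(4,1)$, …, and the leave-one-out (LOO) error are nested, in this order. This ranks all seven semivalues evaluated by Wang and Jia.

**The sharp size of the advantage.** After an explicit rescaling, the Banzhaf, Shapley and Beta bodies are nested in the opposite order. In particular, the exponential gap between Banzhaf and Shapley becomes exactly $\pi/2$. The underlying inequality also gives the sharp constant $\pi/2$ in the scalar $L^1$ Pisier inequality, for which the best bound we know of was $\sqrt\pi$.

**Near-optimality of the Banzhaf value.** No semivalue is the most robust for all failures, but the Banzhaf value is always within a factor $4/3$ of the best.

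## 2 Background: From Semivalues to Safety Margins

**Set-up.** Let $N=\{1,\dots,n\}$ with $n\ge2$. A utility function is a map $U:2^N\to\mathbb R$. For $p\in[0,1]$ we write $q=1-p$, and $S_p$ denotes a random set containing each point independently with probability $p$. For $a\in\mathbb R^n$ we write $a(S)=\sum_{i\in S}a_i$. The map $\Pi$ subtracts from a vector the mean of its coordinates.

**Semivalues.** A probability measure $\mu$ on $[0,1]$ defines
$$\phi_\mu(i;U)=\int_0^1\mathbb E\,[U(S_p\cup i)-U(S_p\setminus i)]\,d\mu(p).$$
These are the semivalues of Dubey, Neyman and Weber (1981), defined consistently for all $n$. We use the word in this sense throughout.

The Banzhaf value has $\mu=\delta_{1/2}$, the LOO error has $\mu=\delta_1$, and the weighted Banzhaf values have $\mu=\delta_p$. For an integer $\alpha\ge1$, let $B_\alpha$ have density $\alpha q^{\alpha-1}$. Then $B_1$ gives the Shapley value, and $B_\alpha$ gives the Beta$(\alpha,1)$ Shapley value of Kwon and Zou (2022). Its reflection under $p\mapsto q$ gives Beta$(1,\alpha)$.

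**Safety margin.** For $1\le k\le n-1$, let $\Delta^{(k)}_{i,j}(U)$ be the average of $U(S\cup i)-U(S\cup j)$ over the $(k-1)$-subsets $S$ of $N\setminus\{i,j\}$. Wang and Jia call $(i,j)$ *$\tau$-distinguishable* if all these averages are at least $\tau$. In the worst case, reversing such a pair takes a perturbation of Euclidean norm $\Theta(\tau)$ for LOO, $\Theta(n\tau)$ for Shapley, and $\Theta(2^{n/2}\tau)$ for Banzhaf.

## 3 A Single Pair Cannot Separate Semivalues

Consider the perturbations that attain these margins. The exponentially large one, against Banzhaf, changes half of all scores by $\tau/2$ each. The small one, against Shapley, changes each of four scores by about $n\tau/4$. Measured per score, the second is far larger than the first.

We therefore measure a perturbation $Z=\widehat U-U$ by $\|Z\|_\infty=\max_S|Z(S)|$. In this norm, the margin of a single $\tau$-distinguishable pair is $\tau/2$ for *every* semivalue (Proposition 5.1).

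The semivalues still differ in how many reversals one perturbation can produce *at the same time*. For LOO, noise of size $\tau/2$ can exchange the better half of a dataset with the worse half. For Banzhaf, this takes noise of order $\tau\sqrt n$. A useful definition must therefore look at the whole ranking.

## 4 Whole-Ranking Robustness of Semivalues

### 4.1 Ranking Failures as a Robustness Notion

Fix a nonconstant *quality profile* $v\in\mathbb R^n$, and let $P_v=\{(i,j):v_i>v_j\}$. A value vector $y$ reverses the pairs
$$\mathrm{Inv}(y)=\{(i,j)\in P_v:\ y_i\le y_j\}.$$
As in Wang and Jia, a tie counts as a reversal.

**Definition 4.1 (Failure).** A *failure* is a nonempty family $\mathcal F$ of nonempty subsets of $P_v$ that is closed under taking supersets.

Examples are "a given pair is reversed" and "at least $m$ pairs are reversed". When $v$ has distinct entries, two more are "at least $r$ of the top $k$ points are displaced" and "the Spearman index is at most $\rho$", for $-1\le\rho<1$.

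**Definition 4.2 (Whole-ranking safety margin).** Let $\mathcal U_v$ be the set of utility functions for which every $(i,j)\in P_v$ is $(v_i-v_j)$-distinguishable. Define
$$\mathrm{Safe}(v,\mathcal F;\mu)=\inf\{\|Z\|_\infty:\ U\in\mathcal U_v,\ \mathrm{Inv}(\phi_\mu(U+Z))\in\mathcal F\}.$$

The *noise body* of $\mu$ collects the errors that unit noise can cause, up to a common shift:
$$K_\mu=\{\Pi\phi_\mu(Z):\|Z\|_\infty\le1\}.$$

**Lemma 4.3.**

(a) If $K_\mu\subseteq cK_\nu$, then $\mathrm{Safe}(v,\mathcal F;\nu)\le c\,\mathrm{Safe}(v,\mathcal F;\mu)$ for all $v$ and $\mathcal F$.

(b) For a zero-sum vector $a$, the support function $h_\mu(a)=\max_{x\in K_\mu}\langle a,x\rangle$ equals $\int h_p(a)\,d\mu(p)$, where
$$h_p(a)=\sum_{\emptyset\ne S\ne N}p^{|S|-1}q^{n-|S|-1}|a(S)|.\tag{1}$$

Thus $h_0(a)=h_1(a)=\|a\|_1$, and $h_p(a)=\mathbb E|a(S_p)|/(pq)$ for $0<p<1$. Since $|a(S)|=|a(N\setminus S)|$, we have $h_p=h_q$. Hence Beta$(\alpha,1)$ and Beta$(1,\alpha)$ have the same noise body.

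### 4.2 Banzhaf Value Is at Least as Safe as Shapley Value for Every Failure

**Theorem 4.4.** For every $n$,
$$K_{\rm banz}\subseteq K_{\rm shap}=K_{B_2}\subseteq K_{B_3}\subseteq K_{B_4}\subseteq\cdots,$$
and $K_\mu\subseteq K_{\rm loo}$ for every $\mu$. Consequently, for every profile and every failure, the margins satisfy
$$\text{Banzhaf}\ \ge\ \text{Shapley}\ \ge\ \text{Beta}(4,1)=\text{Beta}(1,4)\ \ge\ \text{Beta}(16,1)=\text{Beta}(1,16)\ \ge\ \text{LOO}.$$

**Proof overview.** One might hope that $h_p(a)$ is smallest at $p=1/2$. This is false (Theorem 4.8), so the averaging over $p$ is essential. We express $h_{B_\alpha}(a)$ through the cycle sums of a random colored permutation, and pass between consecutive values of $\alpha$ by examining one color class. The Banzhaf value is then reached through Hlawka's inequality.

### 4.3 The Advantage Is at Most π/2

Define
$$c_\mu=\int_0^1\frac{d\mu(p)}{2\sqrt{pq}},\qquad\text{so that}\qquad c_{\rm banz}=1,\quad c_{\rm shap}=\frac\pi2,\quad c_{B_\alpha}=\frac{\pi\alpha}{2}\binom{2\alpha-2}{\alpha-1}4^{1-\alpha}.$$

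**Theorem 4.5.** Suppose $\mu$ precedes $\nu$ in the list $\delta_{1/2},B_1,B_2,B_3,\dots$. Then $K_\nu\subseteq(c_\nu/c_\mu)K_\mu$. Hence, for every $n$, $v$ and $\mathcal F$,
$$1\le\frac{\mathrm{Safe}(v,\mathcal F;\mu)}{\mathrm{Safe}(v,\mathcal F;\nu)}\le\frac{c_\nu}{c_\mu}.$$
Neither bound can be improved uniformly in $n$. In particular,
$$\mathrm{Safe}(v,\mathcal F;\mathrm{shap})\ \le\ \mathrm{Safe}(v,\mathcal F;\mathrm{banz})\ \le\ \frac\pi2\,\mathrm{Safe}(v,\mathcal F;\mathrm{shap}).$$

**Intuition.** When a failure involves many points, $a(S_p)$ is nearly Gaussian, and $h_p(a)$ is nearly proportional to $1/\sqrt{pq}$. This produces the constants $c_\mu$. The theorem says that no finite configuration separates these semivalues more than the Gaussian limit does.

**Proof overview.** For consecutive Beta values, we cut each cycle at the record times of its partial sums. Given the resulting pieces, the positive and negative cycles are independent, and Jensen's inequality yields the Gaussian constant. For Banzhaf against Shapley, we start from an integral bound of Han and Wang (2026). We show that the Shapley support function falls short of its Gaussian value by a larger fraction than the Banzhaf one does.

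Applying the two inclusions to $2U-1$ gives a statement about cooperative games that does not mention noise.

**Corollary 4.6.** Up to a common additive shift, the Banzhaf vector of any $[0,1]$-valued game is the Shapley vector of some $[0,1]$-valued game. Up to such a shift, $2/\pi$ times the Shapley vector of any $[0,1]$-valued game is the Banzhaf vector of some $[0,1]$-valued game. The factor $2/\pi$ is optimal.

The proof also has a consequence in Boolean analysis. For $f:\{-1,1\}^n\to\mathbb R$, let $D_jf(x)=\frac12(f(x)-f(x^{\oplus j}))$, where $x^{\oplus j}$ is $x$ with coordinate $j$ flipped.

**Corollary 4.7 (Sharp scalar Pisier inequality).** For independent uniform $x,\varepsilon\in\{-1,1\}^n$,
$$\mathbb E|f(x)-\mathbb Ef|\le\frac\pi2\,\mathbb E\Big|\sum_j\varepsilon_jD_jf(x)\Big|,$$
and $\pi/2$ is the smallest constant valid for all $n$.

### 4.4 Banzhaf Value Is Nearly, but Not Exactly, Optimal

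**Theorem 4.8.** For every $\mu$, $n$, $v$ and $\mathcal F$,
$$\mathrm{Safe}(v,\mathcal F;\mu)\le\tfrac43\,\mathrm{Safe}(v,\mathcal F;\mathrm{banz}).$$
The constant cannot be taken below $9/8$. No single $\mu$ maximizes the margin for all $n$, $v$ and $\mathcal F$.

## 5 Evaluation

We evaluate three failures in closed form. For $\emptyset\ne T\ne N$ and $\tau>0$, the *swap of $T$* is given by $v=\tau\mathbf 1_T$ and $\mathcal F=\{P_v\}$. It occurs when no good point is ranked above any bad point.

**Proposition 5.1.** Let $\mu$ be any semivalue.

(a) Reversing a given pair with $v_i-v_j=\tau$ has margin $\tau/2$.

(b) For $|T|=n/2$ and $n\to\infty$, the swap has margin $(1/c_\mu+o(1))\,\tau\sqrt{\pi n/32}$, where $1/\infty=0$.

(c) For $|T|=3$ and $n\to\infty$, the margin of the swap tends to $3\tau/\int\ell\,d\mu$. Here $\ell(p)$ equals $6q^2$ on $[0,\frac13]$, $12pq$ on $[\frac13,\frac23]$, and $6p^2$ on $[\frac23,1]$.

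| Semivalue | One pair (unit $\tau$) | Swap of three points (unit $\tau$) | Swap of halves (unit $\tau\sqrt{\pi n/32}$) |
|---|---|---|---|
| Banzhaf | 1/2 | 1 | **1** |
| Weighted Banzhaf, $p=1/3$ | 1/2 | **9/8** | 0.943 |
| Shapley | 1/2 | 27/34 | 0.637 |
| Beta(4,1), Beta(1,4) | 1/2 | 27/38 | 0.509 |
| Beta(16,1), Beta(1,16) | 1/2 | 0.562 | 0.275 |
| LOO | 1/2 | 1/2 | 0 |

*Table 1: Limiting margins from Proposition 5.1. The single pair attains the lower bound of Theorem 4.5. The swap of halves attains the upper bound in the limit.*

## 6 Limitation and Future Work

Our results concern exact semivalues under worst-case noise, with the same error bound for all subset sizes. They do not account for Monte Carlo error, or for noise that shrinks as the training set grows. The best constant in Theorem 4.8 lies in $[9/8,4/3]$, and we have not determined it.

## Appendix A Extended Related Work

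**Robustness of semivalues.** The closest work is Wang and Jia (2023), from which we take distinguishability and the idea of a margin. Li and Yu (2023) show that weighted Banzhaf values can be preferable under structured noise covariances. In Theorem 4.8 this happens even though all scores have the same error bound. Tamine et al. (2025) study ranking changes within low-dimensional families of utilities and find the Banzhaf value the most stable empirically. Diehl and Wilson (2025) report comparable instability for Banzhaf and Shapley under several changes of utility. We know of no earlier inclusion between the noise bodies of these semivalues.

**Khinchin, Poincaré and Pisier inequalities.** The Shapley support function is twice the Bernoulli functional $F$ of Appendix C.4. Han and Wang (2026) prove $F(a)\le\sqrt{\pi/2}\,\|a\|_2$ and deduce the sharp $L^1$-Poincaré constant of the cube. That constant was also obtained by Tomar; see Fu and Gao (2026).

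Combined with the inequality $\|a\|_2\le\sqrt2\,\mathbb E|\sum a_i\varepsilon_i|$ of Szarek (1976), their bound gives the constant $\sqrt\pi$ where we obtain $\pi/2$. The two inequalities have different extremizers, so the sharp constant requires a comparison at each fixed $a$. Corollary 4.7 matches the Gaussian constant of Maurey and Pisier (Pisier, 1986). A dimension-free scalar bound on the cube goes back to Talagrand (1993).

Zhou (2026) proves $\int_0^1\mathbb E|a(S_p)|\,dp\ge\frac{\sqrt2}6\|a\|_2$. For zero-sum $a$, inequality (7) below strengthens the right side to $\frac13\mathbb E|\sum a_i\varepsilon_i|$.

**Techniques.** Lemma C.1 is a form of the Hlawka–Djoković inequalities (Djoković, 1963). Splitting coordinates into random groups is a device used by Peres (2004). Our colored permutations follow the Ewens distribution, and cutting cycles at records belongs to the fluctuation theory of Spitzer (1956). Lemma C.3 was suggested by the fact that geometric sums are more variable than exponential variables (see Brown, 1990). The binomial behavior behind the $9/8$ example is studied by Mattner (2003).

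## Appendix B Further Discussion about Definition 4.2

**Why take the worst case over $\mathcal U_v$?** For a fixed $U$, different semivalues can have different noiseless rankings. On $\mathcal U_v$ they all order the pairs of $P_v$ correctly, so their margins are comparable. As in the original definition, we impose no range constraint on $U$ or $U+Z$.

**What if the noise is random and unbounded?** Suppose only that $\mathbb EZ(S)^2\le\delta^2$ for all $S$, with arbitrary dependence between scores. For zero-sum $a$, identity (2) below and Minkowski's inequality give
$$\big(\mathbb E\langle a,\phi_\mu(Z)\rangle^2\big)^{1/2}\le\delta h_\mu(a).$$
Equality holds for $Z(S)=\pm\delta\operatorname{sign}a(S)$ with one common random sign. So the same sharp constants compare the worst-case root mean square error of every contrast between data values.

## Appendix C Proofs

Unless stated otherwise, $a$ is a fixed zero-sum vector. We abbreviate $h_p=h_p(a)$ and $h_\mu=h_\mu(a)$, and set
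$$g(p)=\mathbb E|a(S_p)|=pq\,h_p,\qquad I_\alpha=\int_0^1h_p\,q^{\alpha-1}dp.$$
Then $g(p)=g(q)$ and $h_{B_\alpha}=\alpha I_\alpha$. Noise bodies are compact convex subsets of the zero-sum hyperplane. Hence $K_\mu\subseteq cK_\nu$ holds exactly when $h_\mu\le c\,h_\nu$ for all zero-sum $a$.

### C.1 Noise Bodies and Exact Margins

**Proof of Lemma 4.3.** (a) Put $S=S_p\setminus\{i,j\}$. Expanding the definition gives
$$\phi_\mu(i;U)-\phi_\mu(j;U)=\int\mathbb E[U(S\cup i)-U(S\cup j)]\,d\mu(p).$$
This is a convex combination of the numbers $\Delta^{(k)}_{i,j}(U)$. For $U\in\mathcal U_v$, linearity therefore gives
$$\mathrm{Inv}(\phi_\mu(U+Z))\subseteq\mathrm{Inv}(v+\phi_\mu(Z)).$$
Equality holds for the additive utility $U(S)=v(S)$, which lies in $\mathcal U_v$. Since $\mathcal F$ is closed under supersets and shifts do not affect $\mathrm{Inv}$,
$$\mathrm{Safe}(v,\mathcal F;\mu)=\inf\{\delta\ge0:\ \mathrm{Inv}(v+x)\in\mathcal F\text{ for some }x\in\delta K_\mu\}.$$
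This implies (a).

(b) For $0<p<1$ we have $\mathbb E[Z(S_p\cup i)-Z(S_p\setminus i)]=\mathbb E[(\mathbf 1_{i\in S_p}-p)Z(S_p)]/(pq)$. Multiply by $a_i$ and sum over $i$. Since $a(N)=0$,
$$\langle a,\phi_{\delta_p}(Z)\rangle=\sum_{\emptyset\ne S\ne N}p^{|S|-1}q^{n-|S|-1}a(S)Z(S).\tag{2}$$
Both sides are polynomials in $p$, so (2) also holds at $p=0$ and $p=1$. The choice $Z(S)=\operatorname{sign}a(S)$ maximizes (2) for all $p$ simultaneously. Integrating against $\mu$ proves (b). ∎

By (1), $h_\mu(a)>0$ for $a\neq0$. So $K_\mu$ is a bounded neighborhood of $0$ in the hyperplane, and all margins are positive and finite.

**Proof of Proposition 5.1.** (a) For $a=\mathbf 1_{\{i\}}-\mathbf 1_{\{j\}}$ we have $g(p)=2pq$, so $h_\mu=2$. Noise of size $\delta$ can thus lower the gap by exactly $2\delta$.

For a swap, let $a=\Pi\mathbf 1_T$. We claim that
$$\mathrm{Safe}=\tau\|a\|_2^2/h_\mu(a).\tag{3}$$
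If $x\in\delta K_\mu$ causes the swap, then $\langle a,v+x\rangle\le0$, and so $\delta h_\mu\ge\tau\|a\|_2^2$. Conversely, $Z(S)=-\delta\operatorname{sign}a(S)$ is invariant under permutations preserving $T$. Hence $\Pi\phi_\mu(Z)$ is a multiple of $a$, namely $-\delta h_\mu a/\|a\|_2^2$. When $\delta$ equals the right side of (3), all values tie. This proves the claim.

(b) Here $a_i=\pm\frac12$ and $\|a\|_2=\sqrt n/2$. For $0<p<1$, the variable $a(S_p)/\|a\|_2$ is centered with variance $pq$. By the central limit theorem and uniform integrability,
$$h_p/\|a\|_2\to\sqrt{2/(\pi pq)},\qquad\text{while}\qquad h_p/\|a\|_2\le1/\sqrt{pq}.$$
At $p\in\{0,1\}$ the ratio is $\sqrt n\to\infty$. Therefore $h_\mu/\|a\|_2\to2c_\mu\sqrt{2/\pi}$, by dominated convergence if $c_\mu<\infty$ and by Fatou's lemma otherwise. Substitute this in (3).

(c) Here $\|a\|_2^2\to3$ and
$$a(S_p)=(|S_p\cap T|-3p)-\tfrac3n(|S_p|-np).$$
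The last term tends to $0$ in $L^2$. So $h_p\to\mathbb E|\mathrm{Bin}(3,p)-3p|/(pq)=\ell(p)$ for $0<p<1$, and $h_0=h_1\to6$. By (4) below, $h_p\le\|a\|_1\le6$, so dominated convergence applies. ∎

### C.2 Proof of Theorem 4.4

**Lemma C.1.** Let $y\in\mathbb R^r$ have sum zero. Let $J$ be a random subset of $\{1,\dots,r\}$ such that, for all $i\ne j$, the probability that $J$ contains exactly one of $i,j$ is at most $c$. Then $\mathbb E|y(J)|\le\frac c2\|y\|_1$.

*Proof.* We may assume $M=\|y\|_1/2>0$. Then
$$y(J)=\sum_{i,j}\frac{y_i^+y_j^-}{M}\,(\mathbf 1_{i\in J}-\mathbf 1_{j\in J}).$$
The coefficients are nonnegative and sum to $M$. Apply the triangle inequality and take expectations. ∎

Taking $y=a$ and $J=S_p$ gives
$$h_p\le\|a\|_1=h_{\rm loo},\tag{4}$$
so $K_\mu\subseteq K_{\rm loo}$ for every $\mu$.

**Colored permutations.** Fix an integer $\alpha\ge2$. An *$\alpha$-colored permutation* is a permutation together with a color from $\{1,\dots,\alpha\}$ for each of its cycles. On $r$ items there are $\alpha^{(r)}=\alpha(\alpha+1)\cdots(\alpha+r-1)$ of them.

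**Lemma C.2.** In a uniform $\alpha$-colored permutation of a finite set, let $W$ be the set of items of color 1.

(a) $W$ has the following law: draw $\beta$ with density $(\alpha-1)(1-\beta)^{\alpha-2}$ on $[0,1]$, then keep each item independently with probability $\beta$.

(b) If the set is $N$, and $L=\sum_C|a(C)|$ with the sum over the cycles, then
$$\mathbb EL=\alpha I_{\alpha+1},\qquad\mathbb E|a(W)|=(\alpha-1)(I_\alpha-I_{\alpha+1}).\tag{5}$$

*Proof.* A given set of $k$ among $r$ items equals $W$ with probability
$$\frac{k!\,(\alpha-1)^{(r-k)}}{\alpha^{(r)}}=(\alpha-1)\int_0^1p^kq^{r-k}\,q^{\alpha-2}dp.$$
This proves (a). It also gives $\mathbb E|a(W)|=(\alpha-1)\int_0^1 h_p\,p\,q^{\alpha-1}dp$, which is the second identity in (5).

A given $k$-subset of $N$ is the set of points of one cycle with probability
$$\frac{\alpha\,(k-1)!\,\alpha^{(n-k)}}{\alpha^{(n)}}=\alpha\int_0^1p^{k-1}q^{n-k-1}\,q^{\alpha}dp.$$
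Multiply by $|a(S)|$, sum over $S$, and use (1). ∎

**The Beta chain.** Given the permutation, each cycle has color 1 independently with probability $1/\alpha$. Lemma C.1, applied to the vector of cycle sums, gives $\mathbb E|a(W)|\le\frac{\alpha-1}{\alpha^2}\mathbb EL$. By (5), this reads $I_\alpha-I_{\alpha+1}\le I_{\alpha+1}/\alpha$. Equivalently,
$$h_{B_\alpha}\le h_{B_{\alpha+1}}\qquad(\alpha\ge2).$$
The symmetry $h_p=h_q$ gives $h_{B_2}=h_{B_1}=h_{\rm shap}$.

**The Banzhaf value.** Let $\bar g=\int_0^1g(p)\,dp$. Since $h_{B_3}\ge h_{B_2}$,
$$\bar g=I_2-I_3=\tfrac12h_{B_2}-\tfrac13h_{B_3}\le\tfrac16h_{\rm shap}.\tag{6}$$

Next apply Lemma C.1 with $r=4$ and $J$ a uniform 2-subset, so that $c=2/3$. For zero-sum $y$ this gives Hlawka's inequality
$$|y_1+y_2|+|y_1+y_3|+|y_1+y_4|\le|y_1|+|y_2|+|y_3|+|y_4|.$$
Fix $p\in[0,\frac12]$. Assign the points of $N$ independently to four groups with probabilities $p,\ p,\ \frac12-p,\ \frac12-p$, and let $y_j$ be the sum of $a$ over group $j$. Taking expectations,
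$$g(2p)+2g(\tfrac12)\le2g(p)+2g(\tfrac12-p).\tag{$*$}$$
Average over $p$ uniform in $[0,\frac12]$. By the symmetry of $g$, each of $g(2p)$, $g(p)$ and $g(\frac12-p)$ averages to $\bar g$. Hence
$$\bar g\ge\tfrac23\,g(\tfrac12).\tag{7}$$
By (6) and (7), $h_{\rm banz}=4g(\frac12)\le6\bar g\le h_{\rm shap}$. The statement about margins follows from Lemma 4.3(a). ∎

### C.3 The Reverse Inequality for Beta Shapley

**Lemma C.3.** In the setting of Lemma C.2(b),
$$\mathbb E|a(W)|\ge\frac{\alpha-1}{\alpha(2\alpha-1)}\,\mathbb EL.$$

*Proof.* Call a sequence of distinct points a *positive block* if its $a$-sum is positive and every proper initial segment has $a$-sum at most $0$. A *negative block* is a positive block for $-a$.

*Step 1: a cycle with positive sum can be cut into consecutive positive blocks in exactly one way.* Repeat the cycle periodically in both directions, and let $(s_t)_{t\in\mathbb Z}$ be the partial sums. Call $t$ a *record* if $s_t>s_u$ for all $u<t$.

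Since $s_u\to-\infty$ as $u\to-\infty$, the maximum of $s_u$ over $u\le0$ is attained at a first time, and that time is a record. The set of records is invariant under shifts by the cycle length. If $t<t'$ are consecutive records, then $s_u\le s_t<s_{t'}$ for $t<u<t'$. So cutting at the records produces positive blocks.

Conversely, consider any cutting into positive blocks. The partial sums at block ends increase strictly, and the partial sums inside a block do not exceed the value at its start. So the block ends are exactly the records.

*Step 2: conditional independence.* Apply Step 1 to each positive cycle, and apply it with $-a$ to each negative cycle. Let $\mathcal G$ consist of the set of positive blocks, the set of negative blocks, and the colored cycles of sum zero.

Any cyclic arrangement of disjoint positive blocks is a positive cycle, and by uniqueness its blocks are the given ones. The same holds for negative blocks. So the colored permutations with a given $\mathcal G$ correspond bijectively to pairs consisting of an $\alpha$-colored permutation of the positive blocks and an $\alpha$-colored permutation of the negative blocks. Given $\mathcal G$, these two are therefore independent and uniform.

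*Step 3: Jensen's inequality.* The number $L$ is determined by $\mathcal G$. Since $a(N)=0$, the positive blocks have total sum $L/2$ and the negative blocks have total sum $-L/2$.

By Lemma C.2(a), the conditional law of $a(W)$ can be generated as follows. Draw independent $\beta,\beta'$ with density $(\alpha-1)(1-x)^{\alpha-2}$. Independently keep each positive block with probability $\beta$ and each negative block with probability $\beta'$, and add the sums of the kept blocks. Given $\beta$ and $\beta'$, the mean of the result is $(\beta-\beta')L/2$. Hence
$$\mathbb E\big[\,|a(W)|\ \big|\ \mathcal G\big]\ge\frac L2\,\mathbb E|\beta-\beta'|=L\int_0^1(1-x)^{\alpha-1}\big(1-(1-x)^{\alpha-1}\big)dx=L\Big(\frac1\alpha-\frac1{2\alpha-1}\Big).$$
Taking expectations completes the proof. ∎

By (5), Lemma C.3 says that $I_\alpha\ge\frac{2\alpha}{2\alpha-1}I_{\alpha+1}$. Therefore
$$h_{B_{\alpha+1}}\le\frac{(\alpha+1)(2\alpha-1)}{2\alpha^2}\,h_{B_\alpha}=\frac{c_{B_{\alpha+1}}}{c_{B_\alpha}}\,h_{B_\alpha}.\tag{8}$$
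For $\alpha=1$, (8) holds with equality.

### C.4 The Constant π/2

In this subsection $a\in\mathbb R^n$ is arbitrary. With independent uniform signs $\varepsilon_i$, define
$$F(a)=\int_0^1\mathbb E\Big|\sum_ia_i(\mathbf 1_{i\in S_p}-p)\Big|\frac{dp}p,\qquad R(a)=\mathbb E\Big|\sum_ia_i\varepsilon_i\Big|.$$
We use two known results.

**Fact 1 (Han and Wang, 2026; stated in their Section 1.2).** For all $a\in\mathbb R^n$,
$$F(a)\le F(|a_1|,\dots,|a_n|)=\int_0^\infty\Big(1-\prod_i(1+|a_i|t)e^{-|a_i|t}\Big)\frac{dt}{t^2}.$$

**Fact 2 (Haagerup, 1981, Section 1).** If all $a_i\ne0$ and $\sum_i a_i^2=1$, then
$$R(a)\ge\sqrt{\frac2\pi}\,\sum_ia_i^2\,G\Big(\frac1{2a_i^2}\Big),\qquad\text{where}\quad G(x)=\frac{\Gamma(x+\frac12)}{\sqrt x\,\Gamma(x)}.$$

**Lemma C.4.** $F(a)\le\frac\pi2R(a)$ for all $a\in\mathbb R^n$.

*Proof.* By Fact 1, homogeneity, and the sign invariance of $R$, we may assume that all $a_i>0$ and $\sum_i a_i^2=1$. Put
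$$\gamma=\sqrt{\pi/2}=\int_0^\infty(1-e^{-t^2/2})\,\frac{dt}{t^{2}}.$$

*An upper bound on $F$.* Let $\eta(u)=(1+u)e^{-u+u^2/2}-1$. Then $\eta(0)=0$ and
$$\eta'(u)=e^{-1/2}u^2e^{(u-1)^2/2}\ge e^{-1/2}u^2\Big(1+\frac{(u-1)^2}2\Big).$$
So for $u\ge0$,
$$\eta(u)\ge e^{-1/2}\Big(\frac{u^3}2-\frac{u^4}4+\frac{u^5}{10}\Big)\ge0.$$
It follows that
$$\prod_i(1+a_it)e^{-a_it}=e^{-t^2/2}\prod_i\big(1+\eta(a_it)\big)\ge e^{-t^2/2}\Big(1+\sum_i\eta(a_it)\Big).$$
The integrals of $t$, $t^2$ and $t^3$ against $e^{-t^2/2}$ on $(0,\infty)$ are $1$, $\gamma$ and $2$. So for $b>0$,
$$\int_0^\infty e^{-t^2/2}\eta(bt)\frac{dt}{t^2}\ge e^{-1/2}b^3\Big(\frac12-\frac{\gamma b}4+\frac{b^2}5\Big)\ge e^{-1/2}\Big(\frac12-\frac{5\pi}{128}\Big)b^3.$$
The last constant exceeds $0.228$, while $0.18\gamma<0.226$. Fact 1 now gives
$$F(a)\le\gamma\Big(1-0.18\sum_ia_i^3\Big).\tag{9}$$

*Case 1: some $a_i\ge3/4$.* Jensen's inequality gives $R(a)\ge3/4$. By (9),
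$$F(a)\le\gamma\big(1-0.18\cdot\tfrac{27}{64}\big)<1.16<\tfrac{3\pi}8\le\tfrac\pi2R(a).$$

*Case 2: all $a_i\le3/4$.* We have $G(x)\to1$ as $x\to\infty$, and
$$\log\frac{G(x+1)}{G(x)}=\frac12\log\Big(1+\frac1{4x(x+1)}\Big)\le\frac1{8x}-\frac1{8(x+1)}.$$
Telescoping gives $G(x)\ge e^{-1/(8x)}$. By Fact 2,
$$\tfrac\pi2R(a)\ge\gamma\sum_ia_i^2e^{-a_i^2/4}.$$
For $y\ge0$ we have $1-e^{-y}\le2y/(2+y)$. So for $0<b\le3/4$,
$$1-e^{-b^2/4}\le b\cdot\frac{2b}{8+b^2}\le\frac{24}{137}\,b<0.18\,b.$$
Thus $\frac\pi2R(a)\ge\gamma(1-0.18\sum_ia_i^3)$, which is at least $F(a)$ by (9). ∎

**Proof of Theorem 4.5.** Let $a$ have sum zero. Since $\frac1{pq}=\frac1p+\frac1q$ and $g(p)=g(q)$, we have $h_{\rm shap}=2F(a)$. Also $h_{\rm banz}=4g(\frac12)=2R(a)$. Lemma C.4 therefore gives $h_{\rm shap}\le\frac\pi2h_{\rm banz}$.

Chaining this with (8) proves $K_\nu\subseteq(c_\nu/c_\mu)K_\mu$. Lemma 4.3(a) and Theorem 4.4 then give the two bounds on the ratio of margins. The ratio equals $1$ in Proposition 5.1(a) and tends to $c_\nu/c_\mu$ in Proposition 5.1(b). ∎

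**Proof of Corollary 4.6.** Semivalues vanish on constant functions. So the centered values of $[0,1]$-valued games form exactly the set $\frac12K_\mu$. Apply Theorems 4.4 and 4.5. ∎

**Proof of Corollary 4.7.** Let $\xi_1,\dots,\xi_n$ be independent signs of mean $\rho$, and let $x\xi$ be the coordinatewise product. We use the identity of Ivanisvili, van Handel and Volberg (2020):
$$f(x)-\mathbb Ef=\int_0^1\mathbb E_\xi\sum_j\frac{\xi_j-\rho}{1-\rho^2}\,(D_jf)(x\xi)\,d\rho.$$
It can be checked on monomials: for a monomial $f$ of degree $k\geq1$, the integrand is $k\rho^{k-1}f(x)$.

For uniform $x$, the point $x\xi$ is uniform and independent of $\xi$. Take absolute values and expectations, and substitute $\rho=2p-1$. This gives
$$\mathbb E|f-\mathbb Ef|\le\mathbb E_x\int_{1/2}^1\mathbb E\Big|\sum_j(\mathbf 1_{j\in S_p}-p)D_jf(x)\Big|\frac{dp}{pq}=\mathbb E_xF\big(D_1f(x),\dots,D_nf(x)\big),$$
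where the last step uses the symmetry $p\leftrightarrow q$. This reduction is also recorded by Han and Wang. Lemma C.4 now proves the inequality.

For sharpness we use the standard Gaussian example. Let $s=\sum_jx_j/\sqrt n$, $\psi(s)=\tanh(\lambda s)$ and $f=\psi(s)$. Then $D_jf=x_j\psi'(s)/\sqrt n+O_\lambda(1/n)$. By Cauchy–Schwarz, the error terms contribute $O_\lambda(n^{-1/2})$ to $\mathbb E|\sum_j\varepsilon_jD_jf|$. With $X$ standard normal, as $n\to\infty$,
$$\mathbb E|f-\mathbb Ef|\to\mathbb E|\psi(X)|,\qquad\mathbb E\Big|\sum_j\varepsilon_jD_jf\Big|\to\sqrt{\tfrac2\pi}\,\mathbb E\psi'(X)=\sqrt{\tfrac2\pi}\,\mathbb E[X\psi(X)].$$
As $\lambda\to\infty$, these limits tend to $1$ and $2/\pi$. ∎

### C.5 Proof of Theorem 4.8

Taking $p=1/4$ in $(*)$ gives $3g(\frac12)\le4g(\frac14)$, that is, $h_{1/4}\ge h_{1/2}$.

For $p\le p'$, the set $S_p$ can be obtained from $S_{p'}$ by keeping each point with probability $p/p'$. Jensen's inequality gives $g(p)\ge(p/p')\,g(p')$. So $g(p)/p=q\,h_p$ is nonincreasing in $p$, and by symmetry $p\,h_p$ is nondecreasing. Consequently,
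$$h_p\ge\frac{3h_{1/4}}{4q}\ \text{ on }[0,\tfrac14],\qquad h_p\ge\frac{h_{1/4}}{4p}\ \text{ on }[\tfrac14,\tfrac13],\qquad h_p\ge\frac{h_{1/2}}{2q}\ \text{ on }[\tfrac13,\tfrac12].$$
Each of these bounds is at least $\frac34h_{1/2}$. By symmetry, $h_p\ge\frac34h_{1/2}$ on all of $[0,1]$. Hence $K_{\rm banz}\subseteq\frac43K_\mu$ for every $\mu$, and Lemma 4.3(a) gives the first claim.

In Proposition 5.1(c), $\ell(\frac12)=3$ and $\ell(\frac13)=\frac83$. So for the swap of three points, the ratio of the $\delta_{1/3}$ margin to the Banzhaf margin tends to $9/8$. In particular, the Banzhaf value is not always optimal.

Every other $\mu$ has $c_\mu>1$. By Proposition 5.1(b), it is strictly worse than the Banzhaf value on the swap of halves when $n$ is large. ∎
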